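# A short proof of the design-based limit theorem for Lasso adjustment under blocking and rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu and Yang showed that a Lasso-adjusted estimator of the average treatment effect is asymptotically normal under stratified rerandomization and is at least as efficient as the weighted difference in means. Their proof imports a concentration inequality on the slice of the cube, a stratified finite-population central limit theorem, and the limit theory of rerandomization. We give a short proof that imports none of these. Swapping two units of a block yields a sub-Gaussian bound, which controls the Lasso. The same bound implies the central limit theorem, because the Gauss–Lucas theorem keeps the moment generating function free of zeros on a large disc. The argument treats all numbers and sizes of blocks at once.

## 1. Introduction

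Covariates can improve a randomized experiment at two stages. They can be balanced beforehand, by blocking or rerandomization (Morgan & Rubin 2012), and adjusted for afterwards, by regression (Lin 2013). Design-based theory evaluates these devices with the outcomes and covariates held fixed. Within this theory, Bloniarz et al. (2016) analyzed Lasso adjustment under complete randomization, Liu & Yang (2020) analyzed regression adjustment under blocking, and Li & Ding (2020) combined regression with rerandomization.

Zhu, Liu & Yang (2025), hereafter ZLY, brought blocking, rerandomization and the Lasso together. Their main theorem permits high-dimensional covariates, unequal propensity scores and arbitrary block sizes. Its proof, the only one we know, has two separate probabilistic foundations. The Lasso is controlled by Bobkov's (2004) inequality. The limit distribution comes from the rerandomization theory of Wang et al. (2023), which rests on the central limit theorem for stratified sampling (Bickel & Freedman 1984; Liu & Yang 2020). That limit theorem has since been generalized by Tuvaandorj (2024) and Tian et al. (2025). Zhang et al. (2026) obtain an analogue of ZLY's theorem for network experiments with independent assignments.

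We show that the second foundation can be removed: the concentration bound that the Lasso needs anyway gives asymptotic normality in a few more lines. The whole proof then consists of three short lemmas and one conditioning step. Its outside inputs are the Gauss–Lucas theorem and textbook facts about analytic functions and weak convergence. It needs no logarithmic Sobolev inequality, no coupling with independent sampling, no earlier central limit theorem, and no separation of small blocks from large ones.

The ingredients have precedents. The swapping argument is an instance of Chatterjee's (2007) method of exchangeable pairs. Deducing normality from a zero-free region goes back at least to Iagolnitzer & Souillard (1979). This method was developed by Lebowitz et al. (2016), Ghosh et al. (2017) and Michelen & Sahasrabudhe (2019), and Dinh et al. (2021) work, as we do, with a growth bound on a zero-free disc. The closest use in sampling theory is the preprint arXiv:2612.29917, which obtains a central limit theorem for strongly Rayleigh designs from the much deeper results of Michelen and Sahasrabudhe. In our setting the sub-Gaussian bound makes those results unnecessary. Our Lasso step is a trimmed form of the cone invertibility argument of Ye & Zhang (2010), also used by Bloniarz et al. and ZLY. The orthogonality that removes the effect of rerandomization is taken from Li & Ding (2020) and ZLY.

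Section 2 sets up the experiment, Section 3 states the theorem, and Section 4 concludes. The Supplementary Material below contains the complete proof. It also shows by example that two details of ZLY's printed statement must be read as they are in ZLY's proof.

## 2. Framework and notation

### 2.1 Randomized block experiments

The $n$ units are divided into $M$ blocks, and $i\in[m]$ means that unit $i$ lies in block $m$. This block has $n_{[m]}=n\pi_{[m]}$ units. Independently across blocks, a uniformly random subset of $n_{[m]1}$ units is treated ($Z_i=1$) and the other $n_{[m]0}$ are controls ($Z_i=0$), where $n_{[m]1},n_{[m]0}\ge1$. Put
$$e_{[m]z}=n_{[m]z}/n_{[m]},\qquad e_{[m]}=e_{[m]1},\qquad n_z=\sum_m n_{[m]z}.$$

Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $x_i\in\mathbb R^p$, where $p\to\infty$ with $n$. We observe $Y_i=Y_i(Z_i)$ and wish to estimate $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. Writing $\bar Y_{[m]z}$ and $\bar x_{[m]z}$ for means over arm $z$ of block $m$, define
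$$\hat\tau_{\rm unadj}=\sum_m\pi_{[m]}(\bar Y_{[m]1}-\bar Y_{[m]0}),\qquad \hat\tau_x=\sum_m\pi_{[m]}(\bar x_{[m]1}-\bar x_{[m]0}).$$

### 2.2 Stratified rerandomization

Let $\mathcal K$ index a fixed number $k\ge1$ of the covariates. For a threshold $a>0$, stratified rerandomization conditions the assignment on
$$\mathcal M_a=\big\{\hat\tau_{x,\mathcal K}^{\top}\operatorname{cov}(\hat\tau_{x,\mathcal K})^{-1}\hat\tau_{x,\mathcal K}\le a\big\}.$$
Unless this conditioning is shown, probabilities and moments refer to the design of Section 2.1.

Let $V_{YY}=n\operatorname{var}(\hat\tau_{\rm unadj})$, $V_{\mathcal{KK}}=n\operatorname{cov}(\hat\tau_{x,\mathcal K})$ and $V_{\mathcal KY}=n\operatorname{cov}(\hat\tau_{x,\mathcal K},\hat\tau_{\rm unadj})$. The asymptotic variances of the unadjusted estimator without and with rerandomization are
$$\sigma^2_{\rm unadj}=\lim V_{YY},\qquad \sigma^2_{{\rm unadj}\mid\mathcal M_a}=\sigma^2_{\rm unadj}\{1-(1-v_{k,a})R^2\},\tag{1}$$
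where
$$R^2=\lim\frac{V_{\mathcal KY}^\top V_{\mathcal{KK}}^{-1}V_{\mathcal KY}}{V_{YY}},\qquad v_{k,a}=\frac{P(\chi^2_{k+2}\le a)}{P(\chi^2_k\le a)}\in(0,1).$$
As in ZLY, statements about these quantities presuppose that the limits exist. Formula (1) is due to Wang et al. (2023) and is rederived in Remark S1.

### 2.3 Notation

For $i\in[m]$, let $e_i=e_{[m]}$, and let $\tilde H_i$ denote a quantity $H_i$ minus its mean over block $m$. Write
$$S_{[m]HQ}=(n_{[m]}-1)^{-1}\sum_{i\in[m]}\tilde H_i\tilde Q_i^\top,\qquad S^2_{[m]H}=S_{[m]HH}.$$
For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Index sets used as subscripts select coordinates. Finally, $\rho_n=\{(\log p)/n\}^{1/2}$.

## 3. Lasso adjustment after blocking and rerandomization

### 3.1 The projection coefficient

Let $\mathcal S\supset\mathcal K$ be the set of relevant covariates, $s=|\mathcal S|$, and
$$V=\sum_m\pi_{[m]}\frac{S^2_{[m]x}}{e_{[m]}(1-e_{[m]})}.$$
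For $z=0,1$, define $\gamma(z)\in\mathbb R^p$ by
$$\gamma(z)_{\mathcal S}=V_{\mathcal{SS}}^{-1}\sum_m\pi_{[m]}\frac{S_{[m]x_{\mathcal S}Y(z)}}{e_{[m]z}},\qquad \gamma(z)_{\mathcal S^c}=0.$$
The projection coefficient is $\gamma_{\rm proj}=\gamma(0)+\gamma(1)$. Its residuals are $\varepsilon^*_i(z)=\tilde Y_i(z)-\tilde x_i^\top\gamma_{\rm proj}$.

### 3.2 The Lasso-adjusted estimator

For $i\in[m]$, set $\omega_i(z)=n_{[m]}/\{e_{[m]z}^2(n_{[m]}-1)\}$ and
$$Y_i^\omega(z)=\{\omega_i(z)(1-e_{[m]z})\}^{1/2}\,Y_i(z),\qquad x_i^\omega(z)=\{\omega_i(z)/(1-e_{[m]z})\}^{1/2}\,\tilde x_i.$$
Let $\bar x_z^\omega$ be the mean of $x_i^\omega(z)$ over arm $z$, and let $\hat\gamma_z$ be any minimizer of
$$\frac1{2n}\sum_{i:Z_i=z}\big[Y_i^\omega(z)-\{x_i^\omega(z)-\bar x_z^\omega\}^\top\gamma\big]^2+\lambda_z\|\gamma\|_1.\tag{2}$$
ZLY's estimator is
$$\hat\tau_{\rm lasso}=\hat\tau_{\rm unadj}-\hat\tau_x^\top(\hat\gamma_0+\hat\gamma_1).$$
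The vectors $x_i^\omega(z)$ sum to zero in each block, so the centered residuals of the weighted regression are
$$\varepsilon_i^\omega(z)=Y_i^\omega(z)-n^{-1}\sum_{l=1}^nY_l^\omega(z)-x_i^\omega(z)^\top\gamma(z).$$

### 3.3 Theoretical properties

The following conditions are imposed for $z=0,1$, with constants that do not depend on $n$.

**Condition 1.** For some $c\in(0,1/2)$, every $e_{[m]}$ lies in $[c,1-c]$.

**Condition 2.** For some $L<\infty$, the averages $n^{-1}\sum_i\tilde x_{ij}^4$ ($1\le j\le p$), $n^{-1}\sum_i\varepsilon_i^*(z)^4$ and $n^{-1}\sum_i\varepsilon_i^\omega(z)^4$ are at most $L$.

**Condition 3.** The sequence
$$\sigma_n^2=\sum_m\pi_{[m]}\Big\{\frac{S^2_{[m]\varepsilon^*(1)}}{e_{[m]}}+\frac{S^2_{[m]\varepsilon^*(0)}}{1-e_{[m]}}-S^2_{[m]\{\varepsilon^*(1)-\varepsilon^*(0)\}}\Big\}$$
has a limit $\sigma^2_{\rm lasso}\in(0,\infty)$.

**Condition 4.** For some $C_1>0$ and $\xi>1$, we have $\|h_{\mathcal S}\|_1\le C_1s\|Vh\|_\infty$ whenever $\|h_{\mathcal S^c}\|_1\le\xi\|h_{\mathcal S}\|_1$.

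**Condition 5.** For some $0<\eta<(\xi-1)/(\xi+1)$, and with $C_2=4(L/c^3)^{1/2}$,
$$s\lambda_z\sqrt{\log p}\to0,\qquad \eta\lambda_z\ge C_2\rho_n+\delta_n,$$
where $\delta_n=\max_z\big\|\sum_m(\pi_{[m]}-n^{-1})e_{[m]z}S_{[m]x^\omega(z)\varepsilon^\omega(z)}\big\|_\infty$.

**Condition 6.** The smallest eigenvalue of $V_{\mathcal{KK}}$ is bounded away from zero.

**Remark 1 (Relation to the original conditions).** Conditions 1, 2 and 4 are those of ZLY. Conditions 3 and 6 keep only part of theirs. On two points we follow their proof rather than their printed statement.

(i) ZLY display the loss in (2) with the factor $1/(2n_z)$. Their proof, their definition of $\delta_n$ and an earlier arXiv version all correspond to $1/(2n)$. The displayed estimator is (2) with penalty $n_z\lambda_z/n$, so it is covered whenever this penalty satisfies Condition 5.

(ii) ZLY leave $C_2$ unspecified. The proof of their Lemma S9 takes it larger than $4(L/c^3)^{1/2}$, so Condition 5 admits every penalty that their proof admits.

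Section C shows that the theorem would be false without the rescaling in (i), or with an arbitrary positive constant in (ii).

**Theorem 1 (ZLY, Theorem 1).** *Under Conditions 1–6, for every fixed $a>0$,*
$$\{\sqrt n(\hat\tau_{\rm lasso}-\tau)\mid\mathcal M_a\}\xrightarrow{d}N(0,\sigma^2_{\rm lasso}),$$
*and*
$$\sigma^2_{\rm lasso}\le\sigma^2_{{\rm unadj}\mid\mathcal M_a}\le\sigma^2_{\rm unadj}.$$

**Remark 2 (Special cases).** The theorem includes paired experiments and rerandomization without blocking ($M=1$). Omitting the balance statistic from the proof gives the same limit under stratified randomization, without Condition 6.

**Remark 3 (Proof techniques).** Every random quantity that must be controlled is built from sums $\sum_i(Z_i-e_i)b_i$ with fixed $b_i$. Lemma S1 bounds the moment generating function of such a sum. Lemma S2 turns that bound into a central limit theorem, and Lemma S3 turns it into the $\ell_1$ rate of the Lasso.

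## 4. Discussion

The two probabilistic lemmas use one property of the design each. Swapping two units of a block preserves the law of the assignment, and the generating polynomial of the assignment does not vanish when all its arguments have positive real part. Both properties hold for a pair exactly as for a large block, which is why no asymptotic regimes need to be distinguished. We have not revisited ZLY's variance estimator, the subject of their Theorem 2.

---

# Supplementary Material

Section A establishes concentration and asymptotic normality for linear statistics. Section B proves Theorem 1. Section C justifies Remark 1 and is not used in the proof.

## A. Preliminary results

For fixed scalars, vectors or matrices $b_1,\dots,b_n$, write
$$W(b)=\sum_{i=1}^n(Z_i-e_i)b_i.$$
This sum has mean zero, and $W(b)=W(\tilde b)$. Within block $m$, the $Z_i$ have variance $e_{[m]}(1-e_{[m]})$ and pairwise correlation $-1/(n_{[m]}-1)$. Hence, for scalar or vector weights,
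$$\operatorname{cov}\{W(b),W(b')\}=\sum_mn_{[m]}e_{[m]}(1-e_{[m]})S_{[m]bb'}.\tag{S1}$$

### A.1 Concentration under stratified randomization

**Lemma S1.** *For $b\in\mathbb R^n$ and $t\in\mathbb R$,*
$$E\exp\{tW(b)\}\le\exp(t^2\|b\|_2^2/4).$$
*Consequently, if $b_i\in\mathbb R^d$ and $n^{-1}\sum_ib_{ij}^2\le\nu^2$ for every $j$, then for $u>0$,*
$$P\big\{\|n^{-1}W(b)\|_\infty>\nu\sqrt{u/n}\big\}\le2d\exp(-u).\tag{S2}$$

*Proof.* Write $W=W(b)$, $\varphi(t)=E\exp(tW)$ and $D_{ij}=(Z_i-Z_j)(b_i-b_j)$. Expanding the products gives
$$W=\sum_m\frac1{n_{[m]}}\sum_{i<j\in[m]}D_{ij},\qquad \sum_m\frac1{n_{[m]}}\sum_{i<j\in[m]}(b_i-b_j)^2=\|\tilde b\|_2^2\le\|b\|_2^2.$$
Fix $i,j$ in one block and let $D=D_{ij}$. Swapping $Z_i$ and $Z_j$ preserves the law of the assignment, changes the sign of $D$, and leaves $W-D/2$ unchanged. Since $y\sinh y\le y^2\cosh y$, for $t\ge0$ we get
$$\begin{aligned}E\{De^{tW}\}&=E\{D\sinh(tD/2)\,e^{t(W-D/2)}\}\\&\le\frac t2(b_i-b_j)^2\,E\{\cosh(tD/2)\,e^{t(W-D/2)}\}=\frac t2(b_i-b_j)^2\varphi(t).\end{aligned}$$
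Summing over pairs yields $\varphi'(t)\le t\|b\|_2^2\varphi(t)/2$, which integrates to the first claim. For $t<0$, replace $b$ by $-b$. Chernoff's bound and a union bound over coordinates and signs give (S2). ∎

### A.2 Asymptotic normality under stratified randomization

The Gauss–Lucas theorem states that the zeros of the derivative of a nonconstant complex polynomial lie in the convex hull of the zeros of the polynomial.

**Lemma S2.** *Let $b_i\in\mathbb R^d$, with $d$ fixed. If $\sum_i\|b_i\|_2^2=O(1)$, $\max_i\|b_i\|_2\to0$ and $\operatorname{cov}\{W(b)\}\to\Sigma$, then $W(b)\xrightarrow{d}N(0,\Sigma)$.*

*Proof.* By the Cramér–Wold device we may take $d=1$, and we may assume $b\ne0$. Let $r=1/\|b\|_\infty$, and consider $\varphi(t)=E\exp(tW)$ for complex $t$.

We first show that $\varphi(t)\neq0$ when $|t|<\pi r/2$. For such $t$, every $w_i=\exp(tb_i)$ has positive real part, and
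$$\varphi(t)=\exp\Big(-t\sum_ie_ib_i\Big)\prod_mE\prod_{i\in[m]}w_i^{Z_i}.$$
The $m$th expectation averages the products of $n_{[m]1}$ distinct factors $w_i$. It is therefore a positive multiple of the $n_{[m]0}$th derivative, at $y=0$, of $\prod_{i\in[m]}(y+w_i)$. All zeros of this polynomial have negative real part. By the Gauss–Lucas theorem, so do all zeros of that derivative. Hence no factor vanishes.

Thus $f=\log\varphi$, with $f(0)=0$, is analytic on this disc. Write $f(t)=\sum_{j\ge1}f_jt^j$, where $f_1=0$ and $f_2=\operatorname{var}(W)/2$. On the circle $|t|=r$, Lemma S1 gives
$$\operatorname{Re}f(t)=\log|\varphi(t)|\le\log\varphi(\operatorname{Re}t)\le K:=r^2\|b\|_2^2/4.$$
On that circle $K-\operatorname{Re}f$ is nonnegative with mean $K$, so its Fourier coefficients have modulus at most $K$. For $j\ge1$ the $j$th coefficient is $-f_jr^j/2$, whence $|f_j|\le2K/r^j$ (Carathéodory's inequality). Summing over $j\ge3$, for $|t|\le r/2$ we obtain
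$$\big|f(t)-t^2\operatorname{var}(W)/2\big|\le4K|t|^3/r^3=|t|^3\|b\|_2^2\|b\|_\infty.$$
For fixed imaginary $t$, this bound eventually applies and tends to zero. Lévy's continuity theorem completes the proof. ∎

## B. Proofs of the main results

### B.1 Proof of Theorem 1

We use the following lemma, which is proved in Section B.2.

**Lemma S3.** *Under Conditions 1, 2, 4 and 5, $\|\hat\gamma_z-\gamma(z)\|_1=O_p(s\lambda_z)$ for $z=0,1$.*

Define
$$U_0=\sqrt n(\hat\tau_{\rm unadj}-\tau),\qquad U=U_0-\sqrt n\,\hat\tau_x^\top\gamma_{\rm proj},\qquad T=V_{\mathcal{KK}}^{-1/2}\sqrt n\,\hat\tau_{x,\mathcal K},$$
so that $\mathcal M_a=\{\|T\|_2^2\le a\}$.

**Step 1 (Joint limit).** Directly from the definitions,
$$U_0=\frac1{\sqrt n}W\Big(\frac{\tilde Y_i(1)}{e_i}+\frac{\tilde Y_i(0)}{1-e_i}\Big),\qquad \hat\tau_x=\frac1nW\Big(\frac{\tilde x_i}{e_i(1-e_i)}\Big),$$
and hence
$$U=\frac1{\sqrt n}W\Big(\frac{\varepsilon_i^*(1)}{e_i}+\frac{\varepsilon_i^*(0)}{1-e_i}\Big).$$
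Formula (S1) gives
$$\operatorname{var}(U)=\sigma_n^2,\qquad n\operatorname{cov}(\hat\tau_x)=V,\qquad \operatorname{cov}(\sqrt n\,\hat\tau_{x,\mathcal S},U_0)=\sum_{z,m}\pi_{[m]}\frac{S_{[m]x_{\mathcal S}Y(z)}}{e_{[m]z}}=(V\gamma_{\rm proj})_{\mathcal S}.$$
Therefore $U$ is uncorrelated with $\hat\tau_{x,\mathcal S}$. Since $\mathcal K\subset\mathcal S$, the vector $(U,T)$ has covariance $\operatorname{diag}(\sigma_n^2,I_k)$.

By Conditions 1, 2 and 6, $(U,T)=W(b)$ with $\sum_i\|b_i\|_2^4=O(1/n)$. Thus $\max_i\|b_i\|_2\to0$, and $\sum_i\|b_i\|_2^2=O(1)$ by the Cauchy–Schwarz inequality. Lemma S2 and Condition 3 give
$$(U,T)\xrightarrow{d}N\{0,\operatorname{diag}(\sigma^2_{\rm lasso},I_k)\}.\tag{S3}$$

**Step 2 (Lasso error and conditioning).** Conditions 1 and 2 and (S2), with $u=2\log p$, give $\|\hat\tau_x\|_\infty=O_p(\rho_n)$. By Lemma S3 and Condition 5,
$$|\sqrt n(\hat\tau_{\rm lasso}-\tau)-U|\le\sqrt n\,\|\hat\tau_x\|_\infty\sum_z\|\hat\gamma_z-\gamma(z)\|_1=O_p\big\{s(\lambda_0+\lambda_1)\sqrt{\log p}\big\}=o_p(1).$$
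So (S3) holds with $\sqrt n(\hat\tau_{\rm lasso}-\tau)$ in place of $U$. The two components of the limit are independent and have densities. With $\Phi$ the standard normal distribution function, it follows that for every $y$,
$$P\{\sqrt n(\hat\tau_{\rm lasso}-\tau)\le y,\ \|T\|_2^2\le a\}\to\Phi(y/\sigma_{\rm lasso})\,P(\chi_k^2\le a).$$
Dividing by $P(\mathcal M_a)\to P(\chi_k^2\le a)>0$ proves the first assertion.

**Step 3 (Efficiency).** Let $\beta_n=\operatorname{cov}(T,U_0)=V_{\mathcal{KK}}^{-1/2}V_{\mathcal KY}$. Since $U_0-U$ is linear in $\hat\tau_{x,\mathcal S}$, the three terms of
$$U_0=U+\beta_n^\top T+(U_0-U-\beta_n^\top T)$$
are uncorrelated. Thus, for every $n$,
$$\sigma_n^2\le V_{YY}-\|\beta_n\|_2^2\le V_{YY}-(1-v_{k,a})\|\beta_n\|_2^2\le V_{YY}.$$
As $\|\beta_n\|_2^2\to\sigma^2_{\rm unadj}R^2$, taking limits and using (1) proves the second assertion. ∎

**Remark S1 (The unadjusted estimator).** ZLY identify (1) as asymptotic variances under their Condition S1, namely $\max_{i,z}\tilde Y_i(z)^2=o(n)$. This also follows from Lemma S2. Under that condition the weights of $U_0$ tend to zero uniformly. Their sum of squares is at most $V_{YY}/\{c(1-c)\}$ by (S1). Hence $(U_0-\beta_n^\top T,\,T)$ converges to independent normal components with variances $\sigma^2_{\rm unadj}(1-R^2)$ and $I_k$. Conditioning on $\mathcal M_a$ leaves the first component unchanged. It makes the second spherically symmetric with covariance $k^{-1}E(\chi_k^2\mid\chi_k^2\le a)I_k=v_{k,a}I_k$. The conditional limit of $U_0$ therefore has variance $\sigma^2_{\rm unadj}(1-R^2+v_{k,a}R^2)$.

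### B.2 Proof of Lemma S3

Fix $z$ and drop it from $x_i^\omega(z)$, $\varepsilon_i^\omega(z)$ and $\lambda_z$. Write $\langle b\rangle=n^{-1}\sum_{i:Z_i=z}b_i$, so that $\langle b\rangle-E\langle b\rangle=\pm n^{-1}W(b)$. Let $\bar\varepsilon$ be the mean of $\varepsilon_i^\omega$ over arm $z$. The centered Gram matrix and the score are
$$\hat V=\langle x^\omega x^{\omega\top}\rangle-\frac n{n_z}\langle x^\omega\rangle\langle x^\omega\rangle^\top\succeq0,\qquad g=\langle x^\omega\varepsilon^\omega\rangle-\bar\varepsilon\langle x^\omega\rangle.$$
With $h=\hat\gamma_z-\gamma(z)$, the optimality condition for (2) reads
$$\hat Vh=g-\lambda\kappa,\qquad\text{where }|\kappa_j|\le1\text{ and }\kappa_j\hat\gamma_{z,j}=|\hat\gamma_{z,j}|\text{ for all }j.\tag{S4}$$

**Step 1 (Score and Gram matrix).** The definition of the weights and the block centering of $x_i^\omega$ give
$$E\langle x^\omega\rangle=0,\qquad\|E\langle x^\omega\varepsilon^\omega\rangle\|_\infty\le\delta_n,\qquad E\langle x^\omega x^{\omega\top}\rangle=V.$$
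Condition 1 gives $|x_{ij}^\omega|\le2|\tilde x_{ij}|/c$ and $n_z\ge cn$. By Condition 2 and the Cauchy–Schwarz inequality, the entries of these three arrays have root mean squares at most $2L^{1/4}/c$, $2L^{1/2}/c$ and $4L^{1/2}/c^2$, respectively. Also $|\bar\varepsilon|\le(L/c)^{1/4}$ by Jensen's inequality.

Apply (S2) to the first two arrays with $u=\frac32\log p$. With probability at least $1-4p^{-1/2}$,
$$\|g\|_\infty\le\delta_n+\sqrt{6L}\,(c^{-1}+c^{-5/4})\rho_n\le\delta_n+C_2\rho_n\le\eta\lambda,\tag{S5}$$
where we used $\sqrt6(c^{1/2}+c^{1/4})<4$ for $c<1/2$. Apply (S2) to the third array with $d=p^2$ and $u=3\log p$. Since Condition 5 implies $s\rho_n\to0$,
$$s\|\hat V-V\|_\infty=O_p(s\rho_n+s\rho_n^2)=o_p(1).\tag{S6}$$

**Step 2 (Cone argument).** Off $\mathcal S$ we have $h_j=\hat\gamma_{z,j}$, so $\kappa_jh_j=|h_j|$. On the event (S5), multiplying (S4) by $h^\top/\lambda$ gives
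$$0\le h^\top\hat Vh/\lambda\le\eta\|h\|_1+\|h_{\mathcal S}\|_1-\|h_{\mathcal S^c}\|_1.$$
Since $(1+\eta)/(1-\eta)<\xi$, the vector $h$ lies in the cone of Condition 4. Also $\|\hat Vh\|_\infty\le2\lambda$ by (S4). Therefore
$$\|h\|_1\le(1+\xi)C_1s\|Vh\|_\infty\le(1+\xi)C_1\big\{2s\lambda+s\|\hat V-V\|_\infty\|h\|_1\big\}.$$
By (S6), $\|h\|_1\le4(1+\xi)C_1s\lambda$ with probability tending to one. ∎

This completes the proof of Theorem 1.

## C. Additional results on the tuning condition

Both examples are paired experiments. Let $q=4^l\to\infty$, and let $H$ be the $l$th Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. Its entries are $\pm1$, its row sums are $\sqrt q$, and $H^\top H=qI$.

Take $2N$ pairs, where $q$ divides $N$, so that $n=4N$. Let $d_1,\dots,d_N$ run through the rows of $H$ equally often, and let $d_m=0$ for $m>N$. The two units of pair $m$ have covariates $\pm d_m$ and outcomes $Y(z)=(2z-1)\mu_m\pm y_m$. Set $\mathcal S=\mathcal K=\{1\}$. Here $p=q$, but repeating columns $2,\dots,q$ gives $p=n^2$ without changing the estimator or the order of $\log p$.

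Let $\zeta_m=\pm1$ be the sign of the treated unit, and put $\theta=(2N)^{-1}\sum_m\zeta_md_m$. In arm 1, $x^\omega=4\zeta_md_m$ and $Y^\omega=2(\mu_m+\zeta_my_m)$. In arm 0 both are negated, so the two Lasso problems coincide. Direct calculation gives
$$\hat\tau_x=2\theta,\quad \operatorname{cov}(\theta)=I/n,\quad V=4I,\quad\hat V=4I-8\theta\theta^\top,\quad\delta_n=\Big\|\frac8n\sum_md_my_m\Big\|_\infty.$$
In both examples all data are bounded, $\gamma(z)=0$ and $\sigma^2_{\rm lasso}=4$. ZLY's Conditions 1–4 and 6 hold, with any $\xi>1$.

### C.1 Scaling of the loss

Take $N=q^2$, $\mu_m=0$ and $y_m=d_m^\top w$, where $w=q^{-1/2}(0,1,\dots,1)^\top$. Then $|y_m|\le2$, $\tau=0$ and $\delta_n=2q^{-1/2}$. The choice $\lambda_z=3q^{-1/2}$ eventually satisfies Condition 5 with $\eta=3/4$, whatever the value of $C_2$.

With the factor $1/(2n_z)$, the effective penalty in (2) is $\lambda_z/2$. Then (S4) says that $\hat\gamma_z$ is the soft thresholding of $w/2+2\theta\theta^\top(\hat\gamma_z-w/2)$ at level $3q^{-1/2}/8$. Soft thresholding is 1-Lipschitz and sends $w/2$ to $w/8$, so
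$$\|\hat\gamma_z-w/8\|_2\le2\|\theta\|_2^2\big(\|\hat\gamma_z-w/8\|_2+1\big).$$
Since $\|\theta\|_2^2=O_p(1/q)$, we get $\sqrt n\,\theta^\top(\hat\gamma_z-w/8)=O_p(q^{-1/2})$. As $U=2\sqrt n\,\theta^\top w$, it follows that $\sqrt n\,\hat\tau_{\rm lasso}=3U/4+o_p(1)$. By (S3), the limiting variance given $\mathcal M_a$ is $9/4$ rather than $4$.

### C.2 Size of the constant

Take $N=q$, with $(\mu_m,y_m)=(1,0)$ for $m\le N$ and $(0,1)$ otherwise. Then $\delta_n=0$, and $\lambda_z=\lambda=\frac12\{(\log q)/n\}^{1/2}$ satisfies Condition 5 with a small positive constant in place of $C_2$.

The score is $g=\alpha\theta$, where $\alpha=2-2N^{-1}\sum_{m>N}\zeta_m\to2$ in probability. Because $0\preceq\hat V\preceq4I$, optimality of $\hat\gamma_z$ gives, under either scaling of the loss,
$$g^\top\hat\gamma_z\ge\max_\gamma\big\{g^\top\gamma-2\|\gamma\|_2^2-\lambda\|\gamma\|_1\big\}=\frac18\sum_j(|g_j|-\lambda)_+^2.$$
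Hence $\theta^\top\hat\gamma_z\ge F/24$ when $1\le\alpha\le3$, where $F=\sum_j(|\theta_j|-\lambda)_+^2$.

Each $\sqrt n\,\theta_j$ is a standardized symmetric binomial variable. Stirling's formula gives $P(|\theta_j|>\lambda+n^{-1/2})\ge n^{-1/8+o(1)}$, so $EF\ge n^{-1/8+o(1)}$.

A differentiable convex function $F$ of independent variables in $[-1,1]$ satisfies $\operatorname{var}F\le4E\|\nabla F\|_2^2$ (Boucheron et al. 2013, Theorem 3.17, rescaled). Here $\|\nabla_\zeta F\|_2^2\le4F/n$, so $F/EF\to1$ in probability. Thus $\sqrt n\,\theta^\top\hat\gamma_z\to\infty$ in probability, while $U_0=O_p(1)$. It follows that $\sqrt n(\hat\tau_{\rm lasso}-\tau)\to-\infty$ in probability, both unconditionally and given $\mathcal M_a$.
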